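# Off-Path Responses in Markov Games with Function Approximation: The Policy-Regret Exponent $H/(H+1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a Markov game is learnable once the opponent's response rule is known, and the opponent's play is itself easy to predict. We ask whether the two can be learned together. They cannot in general. Under Bellman completeness, a Lipschitz opponent, and small Eluder coefficients for both components, policy regret can stay linear for exponentially many episodes. The obstruction is the opponent's response to a policy at states that the policy never visits.

If the opponent cannot block access to those states, the learner can probe them by perturbing its policy. For horizon $H$ and Lipschitz constant $L$, we show that the optimal dependence on $L$ and the number of episodes $T$ is then $L^{(H-1)/(H+1)}T^{H/(H+1)}$. If both model classes are linear, a different algorithm attains $\tilde O(\sqrt T)$ without perturbations. A single leaky-ReLU link in either class makes this impossible.

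## 1. Introduction

A learner in a multi-agent environment often faces opponents who react to the strategy it adopts. *Policy regret* (Arora et al., 2012) accounts for this by evaluating every alternative strategy against the reaction it would have provoked.

Nguyen-Tang & Arora (2024) obtained $\sqrt T$ policy regret in tabular Markov games against *consistent* opponents, whose action in a state depends only on the learner's policy in that state. Nguyen-Tang & Arora (2025), henceforth NA, replaced consistency by a Lipschitz condition and allowed general function approximation. Their algorithm BOVL fits value functions by least squares and fits the opponent by maximum likelihood. Arora (2026) treats partially observable games, using a likelihood model for the whole environment.

The value-based approach has a feature that seems to have gone unnoticed. To evaluate a new policy $\pi$ on old data, it needs the response *to $\pi$* at states visited by *other* policies. The old data contain the right states but responses to the wrong policy. Playing $\pi$ gives the right policy but the wrong states. We call the missing responses *off-path*, and ask:

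**What does it cost to depend on opponent behavior that ordinary play never reveals?**

We adopt NA's assumptions and strengthen their Eluder condition on the opponent so that it holds at every step.

- **The two learning problems do not compose (Theorem 1).** With $H=2$ and all complexity parameters $O(\log T)$, every learner can be forced to incur regret $\Omega(T)$. In particular, Theorem 1 of NA does not hold in its stated generality, for BOVL or for any other algorithm.
- **Perturbations give the exponent $H/(H+1)$ (Theorems 2 and 3).** Suppose the learner may *tremble*, that is, mix a little of another policy into its own, and the opponent cannot block transitions. We prove upper and lower bounds that match in $T$ and $L$. The remaining factors are polynomial.
- **Linearity of both classes restores $\sqrt T$ (Theorem 4).** This needs neither trembles nor Lipschitzness, and the opponent's memory has only an additive cost.

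| Model classes | Playable policies | Opponent can block | Policy regret |
|---|---|---|---|
| Low Eluder | Benchmark policies only | No | $\Theta(T)$ |
| Low Eluder | All Markov policies | Yes | $\Theta(T)$ |
| Low Eluder | Trembles, or all Markov policies | No | $\tilde\Theta\big(T\wedge L^{\frac{H-1}{H+1}}T^{\frac{H}{H+1}}\big)$ |
| Both linear | Benchmark policies only | Yes | $\tilde O(\sqrt T)$ |

*Table 1.* Worst-case regret when dimensions and log-cardinalities are polylogarithmic in $T$. The horizon, the memory and the constant $\eta$ of Definition 1 are fixed.

### 1.1. Technical Contribution

Our lower bounds hide a good policy so that every value function before the last step is *constant*. Such a value class would normally be trivial to learn. Here the evidence that distinguishes one constant from another lies $H-1$ deviations away from the path of play.

This gives a quantitative counterpart to a classical theme. False off-path beliefs sustain self-confirming equilibria (Fudenberg & Levine, 1993), and beliefs two or more steps off the path can survive rational experimentation (Fudenberg & Levine, 2006). Trembles go back to Selten (1975). Our constructions also use nearly orthogonal vectors and thresholded inner products, which are familiar from Du et al. (2020) and Dong et al. (2021).

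Our upper bounds use two of NA's assumptions in new ways. Lipschitzness makes the response to a trembled policy a slightly biased measurement of the off-path response. Completeness can refute an opponent model even when all its observable predictions are correct.

## 2. Problem Setup and Preliminaries

**Games.** The horizon is $H\ge2$ and the initial state $s_1$ is fixed. State and action sets are finite, arbitrarily large, and may depend on the step. At step $h$ the learner plays $a_h$ and the opponent plays $b_h$. Writing $x_h=(s_h,a_h,b_h)$, the learner earns $r_h(x_h)\ge0$ and the next state is drawn from $P_h(\cdot|x_h)$. Total rewards are at most $1$. The learner observes the whole trajectory but does not know $P$ or $r$.

**Policies.** Policies are Markov. For either player, let
$$\|\pi-\pi'\|=\max_{h,s}\mathrm{TV}\big(\pi_h(\cdot|s),\pi'_h(\cdot|s)\big).$$
Mixtures of policies are taken state by state. We write $f_h(s,\pi,\nu)$ for the mean of $f_h(s,a,b)$ under independent $a\sim\pi_h(\cdot|s)$ and $b\sim\nu_h(\cdot|s)$.

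**Opponents.** The opponent's policy is a fixed function of the learner's last $m$ policies, including the current one. The memory $m\ge1$ is known. Let $\mu^*(\pi)$ be the response to $m$ copies of $\pi$. Under $(\pi,\mu^*(\pi))$, let $J(\pi)$ be the expected return and $p_h^\pi$ the law of $s_h$. To *deploy* $\pi$ means to play it for $m-1$ unrecorded episodes before recording data.

**Policy regret.** The learner competes with a benchmark class $\Pi$ and plays from a class $\Pi^+\supseteq\Pi$. NA take $\Pi^+=\Pi$. Let $J^*=\max_{\pi\in\Pi}J(\pi)$, and let $V_t$ be the value of the policy pair used in episode $t$. Then
$$\mathrm{PR}(T)=\sum_{t=1}^T(J^*-V_t).$$
This differs from NA's definition by at most $m-1$.

We write $\ell=\log_2(2T)$. The symbol $\lesssim$ hides absolute constants.

## 3. Problems with Large State-Action Spaces

### 3.1. Value Function Approximation

The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions. Set $f_{H+1}=0$ and
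$$(\mathbb T_h^\pi f_{h+1})(x)=r_h(x)+\mathbb E_{s'\sim P_h(\cdot|x)}f_{h+1}(s',\pi,\mu^*(\pi)).$$

**Assumption 1 (Completeness).** $\mathbb T_h^\pi f_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$, $\pi\in\Pi$ and $h$.

Consequently the action-value function $Q^\pi$ of $(\pi,\mu^*(\pi))$ lies in $\mathcal F$. As in NA, completeness concerns only the true opponent.

### 3.2. Opponent Function Approximation

The learner also knows a class $\Psi$ of response rules $\mu_h(b|s,\pi)$, defined for $\pi\in\Pi^+$.

**Assumption 2 (Realizability).** $\mu^*\in\Psi$.

**Assumption 3 (Lipschitzness).** For a known $L\ge1$, every $\mu\in\Psi$ satisfies $\|\mu(\pi)-\mu(\pi')\|\le L\|\pi-\pi'\|$ on $\Pi^+$.

It is enough that $\mu^*$ satisfies this, since other rules can be discarded in advance. We take $\mathcal F,\Psi,\Pi$ finite, fix $\delta\in(0,1)$, and put
$$\gamma=\log(6HT|\mathcal F||\Psi||\Pi|/\delta).$$

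**Definition 1 (Open games).** Let $P_h^\pi(s'|s,a)=\sum_b\mu_h^*(b|s,\pi)P_h(s'|s,a,b)$. For $\eta\in(0,1]$, the game is *$\eta$-open* if $P_h^\pi\ge\eta P_h^{\pi'}$ entrywise for all $h<H$ and $\pi,\pi'\in\Pi^+$.

A game is $1$-open if the opponent affects only rewards. It is $\eta$-open if the opponent always gives each action probability at least $\eta$.

**Definition 2 (Linear classes).** Fix $R\ge1$ and features in $\mathbb R^D$ with $\|\phi_h(x)\|_2\le1$ and $\sum_b\|\psi_h(s,b,\pi)\|_2\le1$.

- $\mathcal F$ is *linear* if each $f_h$ equals $\langle w,\phi_h\rangle$ for some $\|w\|_2\le R$.
- $\Psi$ is *linear* if each $\mu_h$ equals $\langle\vartheta,\psi_h\rangle$ for some $\|\vartheta\|_2\le R$.

These are the two forms in NA's running examples. We do not assume that the transitions are linear.

Finally, let $\sigma(z)=\max\{z,z/2\}$. A *one-neuron class* consists of functions $y\mapsto\frac12(1+\sigma(\langle v,w_y\rangle))$ with values in $[0,1]$, where the features $w_y$ are fixed and $\|v\|_2,\|w_y\|_2\le3$. Such a function can represent a value, or the probability of one of two opponent actions.

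## 4. Algorithmic Framework

Both algorithms choose a triple $(\pi,\mu,f)$ that maximizes the *promised value* $f_1(s_1,\pi,\mu(\pi))$ subject to fitting the data. Both stop after $T$ episodes.

The first algorithm obtains off-path responses by trembling toward its earlier policies.

> **Algorithm 1 (Trembling).** Inputs: $\epsilon$ and $K$. Set $n=K\lceil T/(2K^2)\rceil$. For $k=1,\dots,K$:
>
> 1. Let $\Psi^k$ contain those $\mu\in\Psi$ whose log-likelihood for the recorded actions $b_h$ is within $\gamma$ of the maximum over $\Psi$, for each $h$.
> 2. Let $\mathcal F^k(\pi,\nu)$ contain those $f\in\mathcal F$ such that, for each $h$, $f_h$ is within $2\gamma$ of minimizing
> $$\sum_i\big(g(x_h^i)-r_h^i-f_{h+1}(s_{h+1}^i,\pi,\nu)\big)^2$$
> over $g\in\mathcal F_h$. The sum runs over earlier *steady* episodes (Line 4).
> 3. Choose $(\pi^k,\mu^k,f^k)$ with the largest promise among $\pi\in\Pi$, $\mu\in\Psi^k$ and $f\in\mathcal F^k(\pi,\mu(\pi))$.
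> 4. Deploy $\pi^k$ and record $n$ steady episodes.
> 5. For $j=1,\dots,K$, deploy $\pi^{k,j}=(1-\epsilon)\pi^k+\epsilon\pi^{j\wedge k}$ and record $n/K$ episodes.

The second algorithm never trembles. It discards opponent models under which $\mathcal F$ no longer appears complete. If stage $j$ has $n_j$ recorded episodes, let $\Sigma_j[X]$ be the sum of $X$ over those episodes, divided by $\sqrt{n_j}$. Define
$$A_{j,h}(\mu)=\Sigma_j\big[f_h^j(s_h,\pi^j,\mu(\pi^j))-f_h^j(x_h)\big],$$
$$B_{j,h}(g,f,\pi,\mu)=\Sigma_j\big[g(x_h)-r_h-f_{h+1}(s_{h+1},\pi,\mu(\pi))\big].$$

> **Algorithm 2 (Auditing).** Input: $\kappa$. In stage $k=1,2,\dots$, say that $g$ *fits* $(h,f,\pi,\mu)$ if $|B_{j,h}(g,f,\pi,\mu)|\le\sqrt\gamma$ for all $j<k$.
>
> 1. Retain $\mu\in\Psi$ if it passes two tests.
>    - *Prediction:* $|A_{j,h}(\mu)|\le\sqrt\gamma$ for all $j<k$ and all $h$.
>    - *Audit:* for every $h$, $f\in\mathcal F$ and $\pi\in\Pi$, some $g\in\mathcal F_h$ fits $(h,f,\pi,\mu)$.
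> 2. Among triples with $\pi\in\Pi$, $\mu$ retained, and $f_h$ fitting $(h,f,\pi,\mu)$ for all $h$, choose $(\pi^k,\mu^k,f^k)$ with the largest promise $v_k$.
> 3. Deploy $\pi^k$ and record episodes until $\Sigma_k[v_k-\sum_hr_h]>2H\kappa$.

**Comparison with earlier algorithms.** Lines 1–4 of Algorithm 1 are essentially BOVL, which builds on GOLF (Jin et al., 2021) and optimistic maximum likelihood (Liu et al., 2023). Line 5 is the addition.

Chen et al. (2023) also combine value fitting with an estimated response. Their value-based results concern a myopic follower, whose response is local to the state. For farsighted followers they use a model of the environment.

Algorithm 2 uses average Bellman errors as in Jiang et al. (2017). It plays a candidate until refuted, as in Dong et al. (2020) and Arora (2026). Chang et al. (2022) use empirical completeness to select representations offline, whereas our audit uses it to infer unobserved opponent behavior.

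## 5. Theoretical Guarantees

### 5.1. $\ell_2$-type Eluder Conditions

Following Xiong et al. (2023) and NA, a class $\mathcal G$ of $[-1,1]$-valued functions has *Eluder coefficient at most $d$* if the following holds. For every $\lambda\ge1$ and every sequence of at most $T$ pairs $(g_t,y_t)$ with $g_t\in\mathcal G$,
$$\sum_{i<t}g_t(y_i)^2\le\lambda\ \text{ for all }t\quad\Longrightarrow\quad\sum_tg_t(y_t)^2\le d\lambda\ell .$$
NA write $\lambda>0$, but a lower limit on $\lambda$ is needed, as a sequence of length one shows.

**Condition 1.** For some $d\ge1$ and every $h$, both of the following classes have Eluder coefficient at most $d$:
$$\{f_h-\mathbb T_h^\pi f_{h+1}:f\in\mathcal F,\ \pi\in\Pi\},$$
$$\{(s,\pi)\mapsto\mathrm{TV}(\mu_h(\cdot|s,\pi),\mu_h^*(\cdot|s,\pi)):\mu\in\Psi\}.$$
In the second class the argument $\pi$ ranges over $\Pi^+$. NA impose that requirement only at $h=1$.

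### 5.2. Main Results

Call a family of instances *simple* if:

- its members share $\mathcal F,\Psi,\Pi,\Pi^+$;
- each has $m=1$ and satisfies Assumptions 1–3 and Condition 1;
- $d$, $\log|\mathcal F_h|$, $\log|\Psi|$ and $\log|\Pi|$ are all $O(\log(HT))$.

**Theorem 1 (Failure of composition).** For every $T$ and each case below, there is a simple family with $H=2$ and $L\le8$ such that every learner has $\mathrm{PR}(T)\ge T/22$ with probability at least $1/2$ on some member.

- **(a)** $\Pi^+=\Pi$, the game is $1$-open, $\mathcal F$ is linear, and $\Psi$ is a one-neuron class.
- **(b)** $\Pi^+=\Pi$, the game is $1$-open, $\Psi$ is linear, $\mathcal F_1$ is a one-neuron class, and $\mathcal F_2$ is a singleton.
- **(c)** $\Pi^+$ contains all Markov policies, and $\mathcal F$ is linear.

All feature dimensions are $O(\ell)$.

**Remark 1.** In cases (a) and (b), Theorem 1 of NA would give $\tilde O(\sqrt T)$. The step that fails is Step 3 of their Appendix A, which recurs in their Lemma F.1. It uses the confidence set as though it had been built with the true response, although it is built with the optimistic one.

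**Theorem 2 (Upper bound).** Suppose Assumptions 1–3 and Condition 1 hold, the game is $\eta$-open, and $\Pi^+$ contains all mixtures of two policies in $\Pi$. With the parameters in Appendix B, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{PR}(T)\lesssim \ell^2H\sqrt d\,(d\gamma)^{\frac1{H+1}}\Big(\frac L\eta\Big)^{\frac{H-1}{H+1}}T^{\frac H{H+1}}+\ell^2m^{1/3}(HdT)^{2/3}.$$

**Theorem 3 (Matching lower bound).** For every $H\ge2$, $L\ge1$ and $T$, there is a simple family of $1$-open games in which all Markov policies are playable and the following holds. For every learner, on some member, with probability at least $1/2$,
$$\mathrm{PR}(T)\ge\frac1{22}\min\Big\{T,\ L^{\frac{H-1}{H+1}}T^{\frac H{H+1}}\Big\}.$$

Thus, for each $H\ge2$, the smallest exponent of $T$ attainable in open games with polynomial dependence on $d$ and $\gamma$ is exactly $H/(H+1)$.

**Theorem 4 (Two linear classes).** Suppose Assumptions 1 and 2 hold and both $\mathcal F$ and $\Psi$ are linear. Let
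$$q=(D+1)\log_2(1+16R^2T^3),\qquad K=\lfloor3Hq\rfloor+1,\qquad\kappa=5K\sqrt\gamma .$$
With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{PR}(T)\le15HK^{3/2}\sqrt{\gamma T}+mK=\tilde O\big(H^{5/2}D^{3/2}\sqrt{\gamma T}+mHD\big).$$

### 5.3. Sketch Proof of the Main Theorems

**Step 1: What a tremble measures.** A tremble of size $\epsilon$ changes the response by at most $L\epsilon$. In a $1$-open game, it reproduces an earlier policy's state distribution with weight at least $\epsilon^{H-1}$.

**Step 2: The exponent.** Off-path responses can therefore be estimated with error about $L\epsilon+(T\epsilon^{H-1})^{-1/2}$. Balancing the two terms gives Theorem 2. Theorem 3 constructs a game in which both are unavoidable.

**Step 3: The linear case.** When a promise fails, either an observable prediction was wrong, or the policy reached a new feature direction, or completeness imposes a new linear constraint on the opponent. Each can happen only $\tilde O(HD)$ times.

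Full proofs are in Appendices A–D.

## 6. Conclusion and Discussion

Predicting a reactive opponent's play is not enough for value-based learning against it. Completeness ties the game to the opponent's off-path behavior, and the achievable regret depends on whether that behavior can be measured or deduced.

Several questions remain. We have not shown that the dependence on $d$, $\eta$ and $m$, or the polynomial factors in $H$, is tight. Our statements use finite model classes, and neither algorithm is computationally efficient in general. It would also be useful to know which pairs of classes, beyond linear ones, allow off-path behavior to be deduced without trembling.

## A. Technical Lemmas

The first lemma is a batched bound in the style of the sequential extrapolation coefficient of Xie et al. (2023). The other two are standard elliptical-potential arguments (Abbasi-Yadkori et al., 2011).

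**Lemma A.1.** Let $\mathcal G$ have Eluder coefficient at most $d$, and let $Kn\le T$. For $g_1,\dots,g_K\in\mathcal G$ and distributions $\rho_1,\dots,\rho_K$, put
$$U_k=\mathbb E_{\rho_k}g_k^2,\qquad S_k=\frac1n+\sum_{j<k}\mathbb E_{\rho_j}g_k^2 .$$
Then $\sum_k\min\{1,U_k/S_k\}\le4d\ell^2$.

*Proof.* For any sequence of at most $T$ pairs $(g_t,y_t)$, let $Z_t=1+\sum_{i<t}g_t(y_i)^2\in[1,T]$. On the subsequence where $Z_t\in[2^l,2^{l+1})$, the definition applies with $\lambda=2^{l+1}$ and gives $\sum g_t(y_t)^2/Z_t\le2d\ell$. There are at most $\ell$ such subsequences, so
$$\sum_tg_t(y_t)^2/Z_t\le2d\ell^2.$$

Apply this to the sequence whose $k$th block pairs $g_k$ with $n$ independent draws from $\rho_k$. By independence and Jensen's inequality, each term of block $k$ has expectation at least $U_k/(nS_k+nU_k)$. Hence $\sum_kU_k/(S_k+U_k)\le2d\ell^2$. Finally, $\min\{1,U/S\}\le2U/(S+U)$. ∎

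The lemma is a deterministic statement, so it also applies to adaptively chosen $g_k$ and $\rho_k$.

**Lemma A.2.** Take at most $T$ vectors $y_k\in\mathbb R^D$ of norm at most $M$. Let $\lambda>0$ and $\Lambda_k=\lambda I+\sum_{j<k}y_jy_j^\top$. Then
$$\sum_k\min\{1,\|y_k\|_{\Lambda_k^{-1}}^2\}\le D\log_2(1+TM^2/\lambda).$$

*Proof.* We have $\min\{1,z\}\le\log_2(1+z)$ and $\det\Lambda_{k+1}=(1+\|y_k\|^2_{\Lambda_k^{-1}})\det\Lambda_k$. The final determinant is at most $(\lambda+TM^2)^D$. ∎

**Lemma A.3.** The differences of two members of a $D$-dimensional one-neuron class have Eluder coefficient $O(D)$. So do their absolute values.

*Proof.* The slopes of $\sigma$ lie in $[1/2,1]$. Hence each difference $g_t$ satisfies
$$\tfrac14|\langle v_t,w_y\rangle|\le|g_t(y)|\le\tfrac12|\langle v_t,w_y\rangle|$$
for some $\|v_t\|_2\le6$. Let $\Lambda_t=I+\sum_{i<t}w_{y_i}w_{y_i}^\top$. The premise of the Eluder definition gives $\|v_t\|^2_{\Lambda_t}\le36+16\lambda$. Since $|g_t|\le1\le\lambda$, we get $g_t(y_t)^2\le13\lambda\min\{1,\|w_{y_t}\|^2_{\Lambda_t^{-1}}\}$. Now apply Lemma A.2. ∎

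## B. Proof of Theorem 2

Choose
$$\epsilon=\Big(\frac{d\gamma}{L^2\eta^{H-1}T}\Big)^{1/(H+1)},\qquad K=\big\lceil(HdT/m)^{1/3}\big\rceil,\qquad\omega=(\eta\epsilon)^{H-1}.$$
Then $\sqrt{d\gamma T/\omega}=L\epsilon T$. If $\epsilon>1$, $m>T$ or $K^2>T/2$, the claimed bound is $\Omega(T)$ and holds for any play. Otherwise $T/2\le Kn\le T$. We analyze all $K$ batches. Our per-episode regret bounds are nonnegative, so stopping at $T$ can only help.

Let $\mathbb E_j$ denote expectation under $(\pi^j,\mu^*(\pi^j))$. Define
$$e_h^k=f_h^k-\mathbb T_h^{\pi^k}f_{h+1}^k,\qquad\Delta_h^k(s,\pi)=\mathrm{TV}\big(\mu_h^k(\cdot|s,\pi),\mu_h^*(\cdot|s,\pi)\big).$$
The *off-path error* is
$$O_h^k=\sum_{j\le k}\mathbb E_j\big[\Delta_h^k(s_h,\pi^k)^2\big].$$
Both $\Delta^k_{H+1}$ and $O^k_{H+1}$ are taken to be zero.

**Step 1: Concentration and optimism.** By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^\gamma$ with probability at most $e^{-\gamma}$. We apply this to at most $5H|\mathcal F||\Psi||\Pi|$ processes. Hence (1)–(3) below hold at all times with probability at least $1-\delta$.

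*Likelihood.* Fix $\mu$ and $h$. In recorded episode $i$, let $R_i$ be the likelihood ratio of $\mu$ to $\mu^*$ for $b_h^i$. Let $t_i$ be the expected squared TV distance between their predictions, given earlier episodes. The Hellinger affinity is at most $1-\mathrm{TV}^2/2$, so $\prod_iR_i$ and $\prod_i\sqrt{R_i}\,e^{t_i/2}$ are supermartingales.

The first gives $\mu^*\in\Psi^k$. The second gives $\sum_it_i\le2\gamma-\sum_i\log R_i$. Thus, for $\mu=\mu^k$,
$$\sum_{i\text{ before batch }k}t_i\le3\gamma.\tag1$$

*Regression noise.* Fix $f,\pi,h$. Over steady episodes, put
$$e_i=(f_h-\mathbb T_h^\pi f_{h+1})(x_h^i),\qquad\xi_i=r_h^i+f_{h+1}(s_{h+1}^i,\pi,\mu^*(\pi))-(\mathbb T_h^\pi f_{h+1})(x_h^i).$$
Given the history through $x_h^i$, the noise $\xi_i$ is centered and lies in an interval of length one. By Hoeffding's lemma, $\prod_ie^{e_i\xi_i-e_i^2/8}$ is a supermartingale. Therefore
$$2\sum_ie_i\xi_i\le\tfrac14\sum_ie_i^2+2\gamma.\tag2$$

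*Empirical means.* For adapted $X_i\in[0,1]$ with conditional means $\bar X_i$, both $\prod_ie^{\bar X_i/2-X_i}$ and $\prod_ie^{X_i-2\bar X_i}$ are supermartingales. They give
$$\sum_i\bar X_i\le2\sum_iX_i+2\gamma,\qquad\sum_iX_i\le2\sum_i\bar X_i+\gamma.\tag3$$
Over steady episodes, we use the first inequality for $e_i^2$. We use the second for the squared TV error of a fixed $\mu$ at $(s_h^i,\pi)$, with $\pi\in\Pi$ fixed.

Apply (2) with $f_{h+1}=Q_{h+1}^\pi$ and arbitrary $f_h$. The loss of $Q_h^\pi$ exceeds that of $f_h$ by $2\sum e_i\xi_i-\sum e_i^2\le2\gamma$. Thus $Q^\pi\in\mathcal F^k(\pi,\mu^*(\pi))$, and every chosen promise is at least $J^*$. Replacing $\mu^k$ by $\mu^*$ in the promise and telescoping gives
$$J^*-J(\pi^k)\le\Delta_1^k(s_1,\pi^k)+\sum_h\mathbb E_k[e_h^k(x_h)].\tag4$$

**Step 2: Off-path error controls the Bellman fit.** Fix $k$ and $h$, and take $e_i,\xi_i$ for $(f^k,\pi^k)$. Using $\mu^k$ in place of $\mu^*$ shifts regression target $i$ by some $\zeta_i$ with $|\zeta_i|\le\Delta_{h+1}^k(s_{h+1}^i,\pi^k)$.

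By completeness, $\mathbb T_h^{\pi^k}f_{h+1}^k$ is a competitor in Line 2. Hence
$$\sum_i(e_i^2-2e_i\xi_i-2e_i\zeta_i)\le2\gamma.$$
Using (2) and $2e\zeta\le e^2/4+4\zeta^2$, we obtain $\sum_ie_i^2\le8\gamma+8\sum_i\zeta_i^2$. Then (3) yields
$$S'_{k,h}:=\frac1n+\sum_{j<k}\mathbb E_j[(e_h^k)^2]\le\frac{35\gamma}n+32\,O_{h+1}^k.\tag5$$
Also write $U'_{k,h}=\mathbb E_k[(e_h^k)^2]$.

**Step 3: Trembles control the off-path error.** By openness, each state-to-state transition probability under $\pi^{k,j}$ is at least $\eta\epsilon$ times its value under $\pi^{j\wedge k}$. Therefore
$$p_h^{\pi^{k,j}}\ge\omega\,p_h^{\pi^{j\wedge k}}.$$
Let $\rho_{k,h}$ be the law of $(s,\pi^{k,j})$, where $j$ is uniform on $[K]$ and $s\sim p_h^{\pi^{j\wedge k}}$. The trembling episodes of batch $l<k$ contribute at least $n\omega\,\mathbb E_{\rho_{l,h}}(\Delta_h^k)^2$ to (1). Thus
$$S_{k,h}:=\frac1n+\sum_{l<k}\mathbb E_{\rho_{l,h}}(\Delta_h^k)^2\le\frac{4\gamma}{n\omega}.$$
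Write $U_{k,h}=\mathbb E_{\rho_{k,h}}(\Delta_h^k)^2$.

Call batch $k$ *good* if $U_{k,h}\le S_{k,h}$ and $U'_{k,h}\le S'_{k,h}$ for all $h$. By Lemma A.1 and Condition 1, at most $8Hd\ell^2$ batches are not good, and
$$\sum_{k\text{ good}}U_{k,h}\le\frac{16d\ell^2\gamma}{n\omega}.$$
Lipschitzness of $\mu^k$ and $\mu^*$ gives $\Delta_h^k(s,\pi^k)\le\Delta_h^k(s,\pi^{k,j})+2L\epsilon$. It follows that $O_h^k\le2KU_{k,h}+8KL^2\epsilon^2$, and so
$$\sum_{k\text{ good}}O_h^k\le W:=\frac{32Kd\ell^2\gamma}{n\omega}+8K^2L^2\epsilon^2.\tag6$$

**Step 4: Summation.** By Cauchy–Schwarz, Lemma A.1, (5) and (6),
$$\sum_{k\text{ good}}\mathbb E_k|e_h^k|\le\Big(\sum_{k\text{ good}}\frac{U'_{k,h}}{S'_{k,h}}\Big)^{1/2}\Big(\sum_{k\text{ good}}S'_{k,h}\Big)^{1/2}\lesssim\ell\sqrt{dW}.$$
Since $O_1^k=k\,\Delta_1^k(s_1,\pi^k)^2$, Cauchy–Schwarz also gives $\sum_{k\text{ good}}\Delta_1^k(s_1,\pi^k)\le\sqrt{\ell W}$. Use (4) on good batches and the bound $1$ on the others:
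$$\sum_k\big(J^*-J(\pi^k)\big)\lesssim Hd\ell^2+H\ell\sqrt{dW}.$$

Coupling both players' actions step by step shows that $|J(\pi^{k,j})-J(\pi^k)|\le2HL\epsilon$. Each batch has $2n$ recorded episodes and at most $m(K+1)$ unrecorded ones. Therefore
$$\mathrm{PR}(T)\lesssim mK^2+HL\epsilon T+Hd\ell^2T/K+H\ell\sqrt d\;n\sqrt W.$$
Finally, $n\sqrt W\lesssim\ell\sqrt{d\gamma T/\omega}+L\epsilon T\le2\ell L\epsilon T$. Substituting $\epsilon$ and $K$ proves the theorem. ∎

## C. Proofs of the Lower Bounds

Let $N=4HT$. Choose unit vectors $u_1,\dots,u_N$ in dimension $O(\log N)$ with $|\langle u_i,u_j\rangle|\le1/4$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

The learner's actions are $[N]$. The policy $\pi^{(j)}$ always plays $j$, and $\Pi=\{\pi^{(j)}:j\in[N]\}$. The only reward is $r_H=(1+b_H)/2$, where $b_H\in\{\pm1\}$. Unless stated otherwise, the opponent has a single action before step $H$. Instances are indexed by $\theta\in[N]$, and $\Psi=\{\mu^\theta:\theta\in[N]\}$.

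### C.1. Proof of Theorem 3

**The game.** Before step $H$, the state lists the learner's actions so far. Let $\mathbf a=(a_1,\dots,a_{H-1})$.

- If $\theta$ occurs in $\mathbf a$, the last state is $\mathsf g_\theta$, one of $N$ special states $\mathsf g_1,\dots,\mathsf g_N$.
- Otherwise the last state is $(\mathbf a,c)$, with $c$ uniform on $\{2,-1\}$.

Transitions do not depend on the opponent, so the game is $1$-open.

**The opponent.** Fix $0<\epsilon\le1/(4L)$. For any Markov policy $\pi$, let
$$\beta_j(\pi)=L\big(\epsilon-\|\pi-\pi^{(j)}\|\big)_+ .$$
Distinct benchmark policies are at distance one, so at most one $\beta_j(\pi)$ is positive. Under $\mu^\theta$, the mean of $b_H$ in state $s$ is $\sum_j\beta_j(\pi)z_\theta(s,j)$, where
$$z_\theta(\mathsf g_i,j)=\tfrac38\mathbf 1[i=j],\qquad z_\theta((\mathbf a,c),j)=\mathbf 1[j\notin\mathbf a]\;\sigma\big(c(\langle u_\theta,u_j\rangle-\tfrac12)\big).$$
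One checks that $|z_\theta|\le1$. The TV distance between the responses to $\pi$ and $\pi'$ is therefore at most
$$\tfrac12\sum_j|\beta_j(\pi)-\beta_j(\pi')|\le L\|\pi-\pi'\|,$$
since the sum has at most two nonzero terms. This is Assumption 3.

The function $\sigma$ is positively homogeneous and at most one $\beta_j(\pi)$ is positive. Hence the mean of $b_H$ has the form $\sigma(\langle(u_\theta,1),w_{s,\pi}\rangle)$, where $\|w_{s,\pi}\|_2\le1$ and $w_{s,\pi}$ does not depend on $\theta$. Thus $\Psi$ is a one-neuron class. By Lemma A.3 its Eluder coefficient is $O(\log N)$, over all Markov policies.

**Completeness.** For every real $t$,
$$\tfrac12\big(\sigma(2t)+\sigma(-t)\big)=\tfrac34t_+ .$$
It follows that, for every $\mathbf a$ and $j$,
$$\mathbb E[z_\theta(s_H,j)\mid\mathbf a]=\tfrac38\mathbf 1[j=\theta].\tag7$$
There are three cases to check.

- If $\theta\in\mathbf a$, then $s_H=\mathsf g_\theta$ and (7) is immediate.
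- If $\theta\notin\mathbf a$ and $j\in\mathbf a$, both sides vanish.
- Otherwise apply the identity with $t=\langle u_\theta,u_j\rangle-1/2$, which equals $1/2$ if $j=\theta$ and is negative if not.

By (7), for every Markov policy $\pi$ and every $h<H$,
$$Q_h^\pi\equiv J(\pi)=\tfrac12+\tfrac3{16}\beta_\theta(\pi).$$
Take $\mathcal F_H=\{r_H\}$. For $h<H$, let $\mathcal F_h$ consist of the two constants $\frac12$ and $\frac12+\frac3{16}L\epsilon$. This class is linear and complete. Its residuals are constants, so their Eluder coefficient is $O(1)$ by Lemma A.3. The family is therefore simple.

**Indistinguishability.** Fix a learner. Let $E_\theta$ be the event that, in all $T$ episodes, $\theta\notin\mathbf a$ and the policy played has $\beta_\theta=0$. Consider three laws of the interaction:

- $\mathbb P_\theta$ is the law in instance $\theta$.
- $\mathbb P'_\theta$ is the same, except that the last state is always $(\mathbf a,c)$.
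- $\mathbb P_0$ is like $\mathbb P'_\theta$, except that $b_H$ is always uniform. It does not depend on $\theta$.

The first two agree until $\theta$ occurs in some $\mathbf a$, so $\mathbb P_\theta(E_\theta)=\mathbb P'_\theta(E_\theta)$. Each episode violates $E_\theta$ for at most $H$ values of $\theta$. Hence some $\theta$ has $\mathbb P_0(E_\theta)\ge1-HT/N=3/4$.

Under $\mathbb P'_\theta$, the action $b_H$ can be biased only if $\beta_j(\pi)>0$ for some $j$ and all $H-1$ earlier actions differ from $j$. Given $\pi$, this has probability at most $\epsilon^{H-1}$. The mean of $b_H$ then has magnitude at most $L\epsilon$. A sign with mean $x$ has KL divergence at most $x^2$ from a uniform sign, so the chain rule gives
$$\mathrm{KL}(\mathbb P'_\theta\|\mathbb P_0)\le TL^2\epsilon^{H+1}.$$

Choose $\epsilon=\min\{1/(4L),(8L^2T)^{-1/(H+1)}\}$. Pinsker's inequality gives $\mathbb P_\theta(E_\theta)\ge3/4-1/4=1/2$. On $E_\theta$,
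$$\mathrm{PR}(T)=\tfrac3{16}L\epsilon T\ge\tfrac3{64}\min\Big\{T,\ L^{\frac{H-1}{H+1}}T^{\frac H{H+1}}\Big\}.$$
Since $3/64>1/22$, the theorem follows. ∎

### C.2. Proof of Theorem 1

**(a)** Use the construction above with $H=2$, $L=1$, $\epsilon=1/4$ and $\Pi^+=\Pi$. Playing $\pi^{(j)}$ forces $j\in\mathbf a$, so $\mathbb P'_\theta=\mathbb P_0$. For some $\theta$, the regret is therefore $3T/64$ with probability at least $3/4$.

**(b)** Action $i$ leads to state $\mathsf s_i$ if $i\ne\theta$, and to $\mathsf g_i$ if $i=\theta$. Against $\pi^{(j)}$, the mean of $b_2$ is
$$\tfrac12+\langle u_\theta,u_j\rangle\big(\langle u_i,u_j\rangle-1\big)\quad\text{at }\mathsf s_i,$$
and the same quantity plus $\frac12\mathbf 1[i=j]$ at $\mathsf g_i$. These means lie in $[-1,1]$ and are linear in $(u_\theta,1)$, so $\Psi$ is linear. Its Eluder coefficient is $O(\log N)$, by the proof of Lemma A.3 with $\sigma$ replaced by the identity. Assumption 3 holds with $L=1$, because distinct policies in $\Pi$ are at distance one.

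Write $t=\langle u_\theta,u_j\rangle$. Direct substitution gives
$$2Q_1^{\pi^{(j)}}(i)-1=\begin{cases}\sigma\big(t\langle u_i,u_j\rangle+\frac12-t\big),&j\ne\theta,\\[2pt]\sigma\big(2\langle u_i,u_\theta\rangle-1\big),&j=\theta.\end{cases}$$
In the first line the argument of $\sigma$ is always positive. In the second it is negative unless $i=\theta$, where it equals $1$.

Let $\mathcal F_1$ consist of these functions $Q_1^{\pi^{(j)}}$ over all pairs $(\theta,j)$, and let $\mathcal F_2=\{r_2\}$. Then $\mathcal F$ is complete, and $\mathcal F_1$ is a one-neuron class of size at most $N^2$ with features $(u_i,1)$. Lemma A.3 gives the remaining half of Condition 1.

Playing $\pi^{(j)}$ with $j\ne\theta$ produces the state $\mathsf s_j$ and a sign of mean $1/2$, whatever $\theta$ is. So for some $\theta$, with probability at least $1-T/N$, the learner never plays $\pi^{(\theta)}$. It then earns $3/4$ per episode in expectation, while $J^*=1$.

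**(c)** Keep the functions $\beta_j$ and $z_\theta$ from (a), and allow all Markov policies. Give the opponent the actions $[N]$ at step 1, and let $\mathbf a=(b_1)$ determine the transition. Under every $\mu^\theta$, the opponent puts mass
$$\chi_j(\pi)=\min\{1,(2-4\|\pi-\pi^{(j)}\|)_+\}$$
on $b_1=j$, and puts any remaining mass on action $1$. At most one $\chi_j(\pi)$ is positive, and this rule is $8$-Lipschitz.

Identity (7) holds for every $\mathbf a$, so completeness is unchanged. All models agree at step 1, so Condition 1 is unchanged too. If $\beta_j(\pi)>0$, then $\chi_j(\pi)=1$ and hence $j\in\mathbf a$. Thus again $\mathbb P'_\theta=\mathbb P_0$, and the conclusion of (a) follows. ∎

## D. Proof of Theorem 4

**Step 1: Concentration and optimism.** Consider the three statistics
$$\Sigma_j\big[f_h^j(s_h,\pi^j,\mu^*(\pi^j))-f_h^j(x_h)\big],\qquad B_{j,h}(\mathbb T_h^\pi f_{h+1},f,\pi,\mu^*),\qquad\Sigma_j\Big[\sum_hr_h-J(\pi^j)\Big].$$
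Each is a normalized sum of martingale differences whose conditional ranges have length at most one. At a fixed sample size, Azuma–Hoeffding shows that each exceeds $\sqrt\gamma$ in magnitude with probability at most $2e^{-2\gamma}$. Take a union bound over stages, sample sizes, $h$, $f$ and $\pi$. With probability at least $1-\delta$, all three are always at most $\sqrt\gamma$ in magnitude.

On this event $\mu^*$ passes both tests, and $(\pi,\mu^*,Q^\pi)$ is feasible for every $\pi\in\Pi$. Hence $v_k\ge J^*$. By the stopping rule, the regret over the recorded episodes of stage $k$ is at most
$$2H\kappa\sqrt{n_k}+1+\sqrt{\gamma n_k}\le3H\kappa\sqrt{n_k}.$$
If at most $K$ stages begin, Cauchy–Schwarz gives $\mathrm{PR}(T)\le3H\kappa\sqrt{KT}+mK$, which is the claim. Suppose for contradiction that $K$ stages finish. In particular, $K\le T$.

**Step 2: Classifying these $K$ stages.** Telescoping gives
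$$\Sigma_k\Big[v_k-\sum_hr_h\Big]=\sum_hA_{k,h}(\mu^k)+\sum_hB_{k,h}(f_h^k,f^k,\pi^k,\mu^k).$$
So one of these $2H$ terms exceeds $\kappa$. For a given $h$, put $\bar\phi_j=\Sigma_j[\phi_h(x_h)]$ and $\Lambda_k=R^{-2}I+\sum_{j<k}\bar\phi_j\bar\phi_j^\top$. Each finished stage has one of the following types for some $h$:

1. $\|\bar\phi_k\|_{\Lambda_k^{-1}}>1$.
2. $A_{k,h}(\mu^k)>\kappa$.
3. $B_{k,h}(f_h^k,f^k,\pi^k,\mu^k)>\kappa$ and $\|\bar\phi_k\|_{\Lambda_k^{-1}}\le1$.

We show that, for each $h$, each type occurs at most $q$ times. This contradicts $K>3Hq$. For type 1 it follows from Lemma A.2, since $\|\bar\phi_j\|_2\le\sqrt T$.

**Step 3: A counting fact.** Put $\tau=3\sqrt{K\gamma}$. Take at most $K$ affine maps $C_k(\vartheta)=\langle y_k,(\vartheta,1)\rangle$ with $\|y_k\|_2^2\le8T^2$, and points $\vartheta_k$ of norm at most $R$. Suppose that
$$|C_j(\vartheta_k)|\le\tau\quad(j<k),\qquad|C_k(\vartheta_k)|>\tau\sqrt K.\tag8$$
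Then there are at most $q$ such maps.

Indeed, let $\Gamma_k=(2R^2)^{-1}I+\sum_{j<k}y_jy_j^\top$. Then $\|(\vartheta_k,1)\|^2_{\Gamma_k}\le1+(K-1)\tau^2\le K\tau^2$. Cauchy–Schwarz forces $\|y_k\|_{\Gamma_k^{-1}}>1$, and Lemma A.2 applies.

Each $A_{k,h}$ is affine in the parameter of $\mu_h$, with $\|y_k\|_2^2\le2T$. Along the stages of type 2, the prediction test and $\kappa>\tau\sqrt K$ give (8). This bounds type 2.

**Step 4: The audit bounds type 3.** Let stage $k$ have type 3, and set $c_j=\bar\phi_j^\top\Lambda_k^{-1}\bar\phi_k$ for $j<k$. Then
$$\sum_{j<k}c_j^2\le1,\qquad\Big\|\bar\phi_k-\sum_{j<k}c_j\bar\phi_j\Big\|_2=\big\|R^{-2}\Lambda_k^{-1}\bar\phi_k\big\|_2\le\frac1R .$$
In particular $\sum_j|c_j|\le\sqrt K$. Define
$$Y_j(\mu)=\Sigma_j\big[r_h+f_{h+1}^k(s_{h+1},\pi^k,\mu(\pi^k))\big],\qquad C_k(\mu)=Y_k(\mu)-\sum_{j<k}c_jY_j(\mu).$$
The map $C_k$ is affine in the parameter of $\mu_{h+1}$, which we take to be $0$ if $h=H$. Its coefficient vector has squared norm at most $2T(1+\sqrt K)^2\le8T^2$.

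Abbreviate $B_j(g,\mu)=B_{j,h}(g,f^k,\pi^k,\mu)=\Sigma_j[g]-Y_j(\mu)$. For every $\mu$ and every $g=\langle w,\phi_h\rangle\in\mathcal F_h$,
$$\Big|C_k(\mu)+B_k(g,\mu)-\sum_{j<k}c_jB_j(g,\mu)\Big|=\Big|\Big\langle w,\bar\phi_k-\sum_{j<k}c_j\bar\phi_j\Big\rangle\Big|\le1.\tag9$$

First take $\mu=\mu^k$ and $g=f_h^k$. Feasibility in stage $k$ gives $|B_j(g,\mu)|\le\sqrt\gamma$ for $j<k$. Hence (9) yields
$$|C_k(\mu^k)|>\kappa-1-\sqrt{K\gamma}\ge\tau\sqrt K.$$

Now let $\mu$ be retained in any later stage. Its audit for $(h,f^k,\pi^k)$ supplies a single $g$ with $|B_j(g,\mu)|\le\sqrt\gamma$ for all $j\le k$. Then (9) gives
$$|C_k(\mu)|\le1+\sqrt\gamma+\sqrt{K\gamma}\le\tau.$$
Thus (8) holds along the stages of type 3, and there are at most $q$ of them. ∎
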